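# Two Mirrors per Layer: Every Contraction of the Line Comes from a Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every 1-Lipschitz map $\varphi$ of the line is induced by a rearrangement. That is, some monotone, measure-preserving operation on measurable sets sends each interval with midpoint $x$ to an interval with midpoint $\varphi(x)$. The operation can be chosen to satisfy Riesz's inequality for all radially decreasing kernels. This gives the converse, in every dimension, of a structure theorem of Bianchi, Gardner, Gronchi and Kiderlen. We approximate $\varphi$ by deep narrow networks with two mirrors per layer, and make each layer act on sets through a discrete rule on the iterated reflections of a point. The resulting operation, *pleating*, generalizes polarization. Unlike polarization, it generates Brock's continuous symmetrization. As an application, contracting the heights of the chord midpoints of a domain never raises its first Dirichlet eigenvalue.

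## 1. Introduction

Rearrangements prove inequalities by simplifying a set without changing its measure. However, the classical ones have each needed their own construction. In this paper we construct one for every *contraction*, meaning every 1-Lipschitz map, of the line.

The classical examples slide the vertical chords of a convex body $K\subset\mathbb R^n$. Let $K_\varphi$ be obtained by moving each chord with midpoint at height $m$ so that its midpoint is at height $\varphi(m)$. Then $\varphi=0$ gives Steiner symmetrization and $\varphi(m)=|m|$ gives polarization. The choices $\max\{m,0\}$ and $bm$, with $0<b<1$, give the two standard continuous symmetrizations.

To act on functions, such an operation must be extended to nonconvex sets. The components of a vertical section then move by different amounts and may overlap. The lost measure must be restored in a way that respects every inclusion. Rogers [12] and Brock [9] did this for $bm$, and Solynin [13] did it for $\max\{m,0\}$.

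Bianchi, Gardner, Gronchi and Kiderlen proved a structure theorem [5], [7, Lemma 4.1 and Theorem 4.6]. Suppose a map on convex bodies preserves inclusion and measure, sends balls to balls, and keeps each body inside every vertical round cylinder that contains it. Then the map is $K\mapsto K_\varphi$ for a contraction $\varphi$. They also showed that Brock's rearrangement cannot be approximated by compositions of polarizations [7, Corollary 7.7], although Steiner's and Solynin's can [7, 10].

These results leave two questions, which to our knowledge have not been answered.

> **Question 1.** For which contractions $\varphi$ does $K\mapsto K_\varphi$ extend to a rearrangement of all measurable sets of finite measure?
>
> **Question 2.** Is there an elementary operation that generates such extensions, including Brock's, where polarization fails?

We answer both in the language of neural networks. Zeger, Wang, Mishkin, Ergen, Candès and Pilanci [14] read a deep narrow absolute value network on 1-D data as a chain of mirrors. Its breakpoints lie at data points, midpoints and reflections of reflections, and this turns a continuous training problem into a discrete one. We borrow their picture of a chain of mirrors, and our construction resembles this reduction in two places. We interpolate $\varphi$ by a narrow network with breakpoints at data points and shifted midpoints. We then make each layer act on sets by solving a discrete problem on the iterated reflections of a single point.

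Section 2 defines the networks and their action on sets, and Section 3 states the main results. Section 4 recovers Brock's flow, and Section 5 gives an application. Proofs are in the appendices.

### 1.1. Contributions

- We introduce pleating, an explicit two-mirror rearrangement that satisfies Riesz's inequality (Theorem 3.1). Its contraction cannot be reached from those of the classical operations on the line by compositions and limits (Proposition 3.2).
- Every contraction of the line is induced by a limit of compositions of pleatings and translations (Theorem 3.4). So the answer to Question 1 is *all contractions*, in every dimension (Corollary 3.5).
- Brock's symmetrization is itself such a limit, which completes the answer to Question 2 (Theorem 4.1).
- Local and fractional first eigenvalues are monotone under arbitrary contractions of chord midpoints (Corollary 5.2).

### 1.2. Notation

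Let $\mathcal L^n$ be the measurable subsets of $\mathbb R^n$ of finite measure, modulo null sets, with the metric $|A\triangle C|$. A *set map* is a map $\Diamond:\mathcal L^n\to\mathcal L^n$ that preserves inclusion and measure. Limits of set maps are pointwise limits.

A set map *lifts* $\psi:\mathbb R^n\to\mathbb R^n$ if $\Diamond B(x,r)=B(\psi(x),r)$ for every closed ball. It is a *Riesz map* if, for all $A,C$ and all $d>0$,
$$I_d(\Diamond A,\Diamond C)\ge I_d(A,C),\qquad I_d(A,C)=\big|\{(x,y)\in A\times C:|x-y|\le d\}\big|.$$
Following [6, 7], it is *smoothing* if $(\Diamond A)^*+B(0,d)\subset\big(\Diamond(A+B(0,d))\big)^*$ for all bounded $A$ and all $d>0$. Here the star denotes the set of density points. Riesz maps are smoothing (Lemma B.1).

We write $[u:v]=\{k\in\mathbb Z:u\le k\le v\}$, and $\operatorname{med}$ denotes the median of three numbers.

## 2. Network architectures and their set maps

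### 2.1. Fold networks

A *fold* is a map $x\mapsto\pm|x-a|+c$, and $a$ is its mirror. The features of the deep narrow absolute value networks in [14] are compositions of folds.

The fold of the line onto one side of $a$ is lifted by *polarization*. This operation looks at each pair $\{x,2a-x\}$. If exactly one point of the pair lies in the set, that point is put on the chosen side.

### 2.2. Pleat networks

For $a<b$, the *pleat* with mirrors $a$ and $b$ is
$$P_{a,b}(x)=x-|x-a|+|x-b|.$$
It consists of two absolute value neurons and a skip connection, and its slopes are $1,-1,1$. A *pleat network* is a composition of pleats followed by a translation.

First take $P=P_{-1/2,1/2}$, so that $P(x)=\operatorname{med}(x+1,-x,x-1)$. The iterated reflections of a point $t\in(-\frac12,\frac12)$ in the two mirrors are
$$e_t(k)=k+(-1)^kt,\qquad k\in\mathbb Z.$$
They increase with $k$ and satisfy
$$e_{-t}(k\pm1)=e_t(k)\pm1,\qquad e_{-t}(-k)=-e_t(k),\qquad P(e_t(k))=e_{-t}(P(k)).\tag{1}$$
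On the integers, $P$ sends $-1,0,1$ to $0$ and moves every other point one step toward $0$. The following rule restores the points lost in this collision.

**Definition 2.1 (discrete pleating).** Let $S\subset\mathbb Z$ be finite and let $\Gamma=S\cap\{-1,0,1\}$. Call the integers outside $P(S)$ *vacancies*. If $\#\Gamma\le1$, put $\pi S=P(S)$. Otherwise $\pi S$ consists of $P(S)$ and the vacancies selected as follows.

- **(R)** If $\Gamma=\{-1,0\}$ or $\Gamma=\{-1,1\}$, select the vacancy nearest to $0$. In a tie, take the positive one.
- **(L)** If $\Gamma=\{0,1\}$, select the vacancy nearest to $0$. In a tie, take the negative one.
- **(D)** If $\Gamma=\{-1,0,1\}$, select the two vacancies nearest to $0$. In a tie for second place, take the one with the same sign as the nearest vacancy.

**Definition 2.2 (pleating).** For $A\in\mathcal L^1$, put $A_t=\{k:e_t(k)\in A\}$. Since $|A|=\int_{-1/2}^{1/2}\#A_t\,dt$, this set is finite for almost every $t$. Define $\Pi A$ by
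$$(\Pi A)_{-t}=\pi(A_t).$$
The *pleating* $\Pi_{a,b}$ is the conjugate of $\Pi$ by the increasing affine map that takes $-\frac12,\frac12$ to $a,b$.

If $A\subset(-\frac32,\frac12)$, then $\Pi A-1$ is the polarization of $A$ to the left of $-\frac12$. Thus, up to translation, polarization is pleating with one mirror sent to infinity.

## 3. Main results

### 3.1. A single layer

**Theorem 3.1 (pleats act on sets).** The pleating $\Pi_{a,b}$ is a Riesz map that lifts $P_{a,b}$.

The contractions of the operations in Section 1 are folds or monotone maps. A single pleat already lies outside everything they generate.

**Proposition 3.2 (one mirror is not enough).** A pleat is not a pointwise limit of compositions of folds and monotone contractions.

### 3.2. Deep networks

**Lemma 3.3 (interpolation).** On any $N$ points, a contraction of $\mathbb R$ agrees with a pleat network that has at most $N-1$ pleats.

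The factorization behind this lemma is known. It is the crimping argument of map folding [1], and versions for Lipschitz functions appear in [8, 11]. The new step is Theorem 3.1, which lets the factors act on sets.

The *pleat library* $\mathcal P$ consists of all limits of finite compositions of pleatings and translations.

**Theorem 3.4 (the library is complete).** For $\varphi:\mathbb R\to\mathbb R$, the following are equivalent.

1. $\varphi$ is a contraction.
2. Some set map lifts $\varphi$.
3. Some member of $\mathcal P$ lifts $\varphi$.

Moreover, every member of $\mathcal P$ is a Riesz map, and hence smoothing.

### 3.3. Higher dimensions

A set map on the line acts on $\mathbb R^n$ by acting on each vertical section.

**Corollary 3.5 (converse of the structure theorem).** For every $n$ and every contraction $\varphi$ of $\mathbb R$, there is a Riesz map $\Diamond$ on $\mathcal L^n$ that acts on vertical sections and satisfies $\Diamond K=K_\varphi$. This identity holds for every $K\in\mathcal L^n$ whose vertical sections are intervals, and in particular for all convex bodies.

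So every map covered by the structure theorem extends to a smoothing set map. Varying the direction gives more.

**Corollary 3.6 (networks of width $n$).** Consider compositions of affine maps of $\mathbb R^n$ with spectral norm at most $1$ and maps $x\mapsto(\varphi_1(x_1),\dots,\varphi_n(x_n))$, where the $\varphi_i$ are contractions. Every such composition, and every pointwise limit of them, is lifted by a Riesz map.

## 4. Brock's flow as a limit of pleatings

Brock's flow $\beta_\tau$ acts on a finite union of disjoint compact intervals as follows. Each interval moves with velocity equal to minus its midpoint. Intervals that touch merge and continue as one interval. This extends to a semigroup of set maps, and $\beta_\tau$ lifts $x\mapsto e^{-\tau}x$; see [9] and [7, Example 3.4(v)].

A set map acts on nonnegative $f\in L^p(\mathbb R^n)$, $1\le p<\infty$, by
$$T_\Diamond f(x)=\sup\{r\in\mathbb Q,\ r>0:\ x\in\Diamond\{f>r\}\},\qquad \sup\emptyset=0.$$

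**Theorem 4.1.** For every $\tau\ge0$ we have $\beta_\tau\in\mathcal P$. Consequently, in every dimension there are finite compositions $\Diamond_j$ of vertical pleatings and translations such that $T_{\Diamond_j}f\to T_{\beta_\tau}f$ in $L^p$. The same sequence works for all nonnegative $f\in L^p$ and all $1\le p<\infty$.

With polarizations in place of pleatings, this fails for $\tau>0$, even if the approximating sequence may depend on $f$ [7, Corollary 7.7].

## 5. Application: Sliding the chords of a domain

For $1\le p<\infty$ and $0<s<1$, put
$$\mathcal E_{s,p}(f)=\iint\frac{|f(x)-f(y)|^p}{|x-y|^{n+sp}}\,dx\,dy,\qquad \mathcal E_{1,p}(f)=\int|\nabla f|^p,$$
where the second energy is infinite outside $W^{1,p}(\mathbb R^n)$.

**Proposition 5.1.** If $\Diamond$ is a Riesz map, then $\mathcal E_{s,p}(T_\Diamond f)\le\mathcal E_{s,p}(f)$ for all nonnegative $f\in L^p$ and all $0<s\le1$.

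Let $\lambda_{s,p}(\Omega)$ be the infimum of $\mathcal E_{s,p}(f)$ over functions with $\|f\|_p=1$ that vanish almost everywhere outside $\Omega$. For a bounded Lipschitz domain, $\lambda_{1,2}$ is the first Dirichlet eigenvalue of the Laplacian.

**Corollary 5.2.** Suppose the vertical sections of $\Omega\in\mathcal L^n$ are intervals, with midpoint heights $m(x')$. Slide them vertically to new heights $\tilde m(x')$ such that
$$|\tilde m(x')-\tilde m(y')|\le|m(x')-m(y')|$$
for all pairs of nonempty sections. The resulting set $\tilde\Omega$ satisfies $\lambda_{s,p}(\tilde\Omega)\le\lambda_{s,p}(\Omega)$ for all $0<s\le1$ and $1\le p<\infty$.

The statement involves only intervals. The proof uses the full extension, because the level sets of a test function need not have intervals as sections.

## 6. Conclusion

On the line, the 1-Lipschitz condition is the only restriction on a map of midpoints induced by a rearrangement. Layers with two mirrors generate all such maps, while layers with one mirror do not.

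We have not settled whether every contraction of $\mathbb R^n$ has a lift when $n\ge2$. A lift gives $\bigcup\Diamond B_i\subset\Diamond\bigcup B_i$ and $\Diamond\bigcap B_i\subset\bigcap\Diamond B_i$ for all finite families of balls. A positive answer would therefore imply the Kneser–Poulsen conjecture, which is known in the plane [4] and only in special cases beyond it; see [2].

## References

[1] E. M. Arkin, M. A. Bender, E. D. Demaine, M. L. Demaine, J. S. B. Mitchell, S. Sethia, S. S. Skiena, *When can you fold a map?*, Comput. Geom. 29 (2004).

[2] A. Arman, A. Bondarenko, A. Prymak, D. Radchenko, *The Kneser–Poulsen conjecture for $d+5$ balls and uniform contractions*, arXiv:2611.41086.

[3] A. Baernstein II, B. A. Taylor, *Spherical rearrangements, subharmonic functions, and ∗-functions in $n$-space*, Duke Math. J. 43 (1976).

[4] K. Bezdek, R. Connelly, *Pushing disks apart—the Kneser–Poulsen conjecture in the plane*, J. Reine Angew. Math. 553 (2002).

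[5] G. Bianchi, R. J. Gardner, P. Gronchi, M. Kiderlen, *Rearrangement and polarization*, Adv. Math. 374 (2020).

[6] G. Bianchi, R. J. Gardner, P. Gronchi, M. Kiderlen, *The Pólya–Szegő inequality for smoothing rearrangements*, J. Funct. Anal. 287 (2024).

[7] G. Bianchi, R. J. Gardner, P. Gronchi, M. Kiderlen, *Approximation of rearrangements by polarizations*, arXiv:2509.02162.

[8] G. Brigati, I. Hartarsky, *The normal contraction property for non-bilinear Dirichlet forms*, Potential Anal. 60 (2024).

[9] F. Brock, *Continuous Steiner-symmetrization*, Math. Nachr. 172 (1995).

[10] F. Brock, A. Yu. Solynin, *An approach to symmetrization via polarization*, Trans. Amer. Math. Soc. 352 (2000).

[11] S. Neumayer, A. Goujon, P. Bohra, M. Unser, *Approximation of Lipschitz functions using deep spline neural networks*, SIAM J. Math. Data Sci. 5 (2023).

[12] C. A. Rogers, *A single integral inequality*, J. London Math. Soc. 32 (1957).

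[13] A. Yu. Solynin, *Continuous symmetrization via polarization*, St. Petersburg Math. J. 24 (2013).

[14] E. Zeger, Y. Wang, A. Mishkin, T. Ergen, E. Candès, M. Pilanci, *A library of mirrors: deep neural nets in low dimensions are convex Lasso models with reflection features*, arXiv:2403.01046.

## Appendix A. Proofs of results in Section 3.1

**Lemma A.1.** The map $\pi$ preserves cardinality and inclusion. For $u\le v+1$,
$$\pi[u:v]=\big[\operatorname{med}(u+1,-v,u-1):\operatorname{med}(v+1,-u,v-1)\big].\tag{2}$$

*Proof.* The rule selects $\max\{\#\Gamma-1,0\}=\#S-\#P(S)$ vacancies, so cardinality is preserved.

The *rivals* of a vacancy $z$ are the other vacancies $w$ with $|w|\le|z|$. In these terms the rules read as follows.

- (R) selects $z$ exactly when $z$ has no rival, or $z>0$ and its only rival is $-z$.
- (L) selects $z$ exactly when $z$ has no rival, or $z<0$ and its only rival is $-z$.
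- (D) selects $z$ exactly when $z$ has at most one rival, or its rivals are $-z$ and a single vacancy with the same sign as $z$.

Each condition survives the removal of rivals, and each of the first two implies the third.

Now let $S\subset S'$, so that $P(S)\subset P(S')$. Suppose $z$ is selected for $S$ and $z\notin P(S')$. The rivals of $z$ for $S'$ are among its rivals for $S$. Also, $S'$ uses either the same rule as $S$ or rule (D). Hence $z$ is selected for $S'$, and $\pi S\subset\pi S'$.

If $u=v+1$, both sides of (2) are empty. Otherwise (2) says that the interval is shifted by $1$, $0$ or $-1$ according as $u+v$ is negative, zero or positive. We check each case.

- If $v\le-1$, or $u\ge1$, or $u=v=0$, nothing is selected and $P$ gives this shift.
- If $u<0=v$, then $P(S)=[u+1:0]$ and (R) selects $1$.
- If $u=0<v$, then $P(S)=[0:v-1]$ and (L) selects $-1$.
- If $u<0<v$, then $P(S)=[u+1:v-1]$. Rule (D) selects $\{v,v+1\}$ if $v<-u$, selects $\{u,v\}$ if $v=-u$, and selects $\{u-1,u\}$ if $v>-u$. ∎

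**Lemma A.2.** Let $J$ be a compact interval with midpoint $m$, and let $J'$ be its translate with midpoint $P(m)$. Then $\pi(J_t)=J'_{-t}$ for every $t\in(-\frac12,\frac12)$.

*Proof.* Write $J=[a,b]$. Since $P(m)-m=\operatorname{med}(1,-a-b,-1)$,
$$J'=[\operatorname{med}(a+1,-b,a-1),\ \operatorname{med}(b+1,-a,b-1)].$$
Let $u$ be the least index with $e_t(u)\ge a$, and let $v$ be the greatest with $e_t(v)\le b$. Then $J_t=[u:v]$ and $u\le v+1$.

Put $g(y)=\min\{k:e_{-t}(k)\ge y\}$. By (1), $g(a\pm1)=u\pm1$ and $g(-b)=-v$. Since $g$ is nondecreasing, it commutes with medians. So the lower index of $J'_{-t}$ is $\operatorname{med}(u+1,-v,u-1)$. In the same way, its upper index is $\operatorname{med}(v+1,-u,v-1)$. Now apply (2). ∎

Fix $d>0$ and $t,t'\in(-\frac12,\frac12)$. For finite $S,S'\subset\mathbb Z$, put
$$E(S,S')=\#\{(k,l)\in S\times S':|e_t(k)-e_{t'}(l)|\le d\}.$$
Define $\bar E$ in the same way with $-t,-t'$ in place of $t,t'$. By (1), $\bar E(S,S')=E(-S,-S')$.

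**Lemma A.3.** For all finite $S,S'\subset\mathbb Z$, we have $E(S,S')\le\bar E(\pi S,\pi S')$.

*Proof.* **Step 1: one set is a point.** Let $J$ be the interval of radius $d$ about $e_{t'}(l)$. By (1), $J'$ is the interval of radius $d$ about $e_{-t'}(P(l))$. Lemmas A.1 and A.2 give
$$E(S,\{l\})=\#\pi(S\cap J_t)\le\#(\pi S\cap J'_{-t})=\bar E(\pi S,\{P(l)\}).\tag{3}$$
The same argument applies when the first set is a point.

**Step 2: splitting off a core.** We write $S=S_0\sqcup S_1$ so that $P$ is injective on $S_1$ and
$$\pi S=\pi S_0\sqcup P(S_1).\tag{4}$$
If no vacancy is selected, take $S_0=\emptyset$.

Otherwise let $\rho\ge1$ be the largest absolute value of a selected vacancy, and take $S_0=S\cap[-\rho-1:\rho+1]$. The sets $S$ and $S_0$ have the same $\Gamma$ and the same vacancies in $[-\rho:\rho]$, so they select the same vacancies. Thus $\pi S_0=\pi S\cap[-\rho:\rho]$, which gives (4).

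Every vacancy strictly nearer to $0$ than a selected one is also selected. So $\pi S_0$ contains $[-\rho+1:\rho-1]$ and at least one of $\pm\rho$. There are two cases.

*Odd core.* Here $\#S_0=2\rho+1$ and $\pi S_0=[-\rho:\rho]$.

*Even core.* Here $\#S_0=2\rho$. One of $\pm\rho$ is selected and the other is missing from $\pi S_0$, so both are vacancies. Hence $\pm(\rho+1)\notin S$, and $S_0=[-\rho:\rho]\setminus\{\eta\}$ for a single *hole* $\eta$.

Put $\varepsilon=1$ if $\eta\ge0$ and $\varepsilon=-1$ otherwise. If $\eta\in\{0,1\}$, rule (R) selects $\rho$. If $\eta=-1$, rule (L) selects $-\rho$. If $|\eta|\ge2$, rule (D) selects $P(\eta)$ and $\varepsilon\rho$. In every case
$$-\pi S_0=[-\rho:\rho]\setminus\{\varepsilon\rho\}.\tag{5}$$

Split $S'=S'_0\sqcup S'_1$ in the same way.

**Step 3: two cores.** We show that $E(S_0,S'_0)\le\bar E(\pi S_0,\pi S'_0)$. We may assume that both cores are nonempty.

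For $\mu\in\mathbb Z+\frac12$, let $Q_\mu$ be polarization of subsets of $\mathbb Z$ toward the side of $\mu$ containing $0$. It replaces $k$ by $l=2\mu-k$ whenever $l$ is absent and $|l|<|k|$. Since $e_t(2\mu-k)=2\mu-e_t(k)$, this is ordinary polarization of the corresponding real points.

Applying $Q_\mu$ to both sets does not decrease $E$, by the usual two-point argument [3]. Indeed, the contribution of two mirror pairs can change only if each set has exactly one point in its pair. Those two points end on the same side of $\mu$, so their distance does not increase.

Now repeat the following step. Among the finitely many $\mu$ for which $Q_\mu$ changes at least one of the two current sets, choose one with $|\mu|$ largest. Take the positive one in a tie, and apply $Q_\mu$ to both sets. The sum of the absolute values of all elements decreases, so the process stops.

A final set that contains $k\ne0$ also contains $\pm(|k|-1)$. By induction it contains every $l$ with $|l|<|k|$. So an odd core ends as $[-\rho:\rho]=-\pi S_0$.

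An even core keeps the form $[-\rho:\rho]\setminus\{\eta\}$. It changes exactly when $k=2\mu-\eta$ satisfies $|\eta|<|k|\le\rho$, and then its hole moves to $k$.

We claim that $k$ has sign $\varepsilon$ at each such move. Suppose this fails for the first time. The mirror $\mu'=(\eta-k)/2$ would also change the set, by moving the hole to $-k$. If $\eta\ne0$, then $|\mu'|>|\mu|$. If $\eta=0$, then $\mu'=-\mu>0$. Both contradict the choice of $\mu$. Hence the hole ends at $\varepsilon\rho$, and by (5) the final set is again $-\pi S_0$.

The same holds for $S'_0$. Therefore
$$E(S_0,S'_0)\le E(-\pi S_0,-\pi S'_0)=\bar E(\pi S_0,\pi S'_0).$$

**Step 4: summing.** By (3), Step 3 and (4),
$$\begin{aligned}E(S,S')&=E(S,S'_1)+E(S_1,S'_0)+E(S_0,S'_0)\\&\le\bar E(\pi S,P(S'_1))+\bar E(P(S_1),\pi S'_0)+\bar E(\pi S_0,\pi S'_0)\\&=\bar E(\pi S,\pi S').\qquad\blacksquare\end{aligned}$$

*Proof of Theorem 3.1.* The claims are invariant under affine conjugation, so it suffices to treat $\Pi$. The map $t\mapsto A_t$ is measurable, with values almost everywhere in the countable family of finite subsets of $\mathbb Z$. So $\Pi A$ is measurable. Changing $A$ on a null set affects only a null set of $t$.

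By Lemma A.1, $\Pi$ is a set map. By Lemma A.2, it lifts $P$. Finally,
$$I_d(A,C)=\iint E(A_t,C_{t'})\,dt\,dt',\qquad I_d(\Pi A,\Pi C)=\iint\bar E(\pi A_t,\pi C_{t'})\,dt\,dt',$$
so Lemma A.3 shows that $\Pi$ is a Riesz map. ∎

*Proof of Proposition 3.2.* By conjugation it suffices to treat $P$. The points $-\frac52,-\frac12,\frac12,\frac52$ have increments $2,1,2$, and their images under $P$ have increments $2,-1,2$. Suppose a composition of folds and monotone contractions agrees with $P$ to within $\frac1{20}$ at these points.

Let $y_0,\dots,y_3$ be their images at any stage. Every factor is a contraction, so the three consecutive segments have lengths in $[1.9,2]$, $[0.9,1]$ and $[1.9,2]$. Call $y_1$ or $y_2$ *bent* if both of its neighbors lie on the same side of it. Neither is bent at the start, both are bent at the end, and monotone factors change neither status.

A mirror inside a segment, at distance $s$ from the nearer end, shortens the segment by $2s$. Hence $s\le\frac1{20}$ for every fold used.

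A fold changes the status of $y_i$ exactly when its mirror separates the midpoints of the two segments at $y_i$. If $y_i$ is bent, such a mirror lies too deep inside the longer segment, so bends are permanent. If $y_i$ is not bent, the mirror must be within $\frac1{20}$ of $y_i$. The two bends are therefore made at different stages.

By symmetry, say $y_1$ is bent first. From then on $y_2$ lies between $y_0$ and $y_1$, at distance at least $0.9$ from both. No mirror can be within $\frac1{20}$ of $y_2$, a contradiction. ∎

## Appendix B. Proofs of results in Sections 3.2 and 3.3

**Lemma B.1.**

(a) Every set map satisfies $|\Diamond A\triangle\Diamond C|\le|A\triangle C|$.

(b) Compositions and limits of Riesz maps are Riesz maps. The library $\mathcal P$ is closed under compositions and limits.

(c) Let $\Diamond$ be a Riesz map, let $A$ be bounded, and put $C=A+B(0,d)$. Then $\Diamond A+h\subset\Diamond C$ up to a null set, for every $|h|\le d$. In particular, $\Diamond$ is smoothing.

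(d) Suppose Riesz maps $\Diamond_j$ lift $\psi_j$, and $\psi_j\to\psi$ pointwise. Then a subsequence converges to a Riesz map that lifts $\psi$.

*Proof.* (a) This follows from $\Diamond(A\cap C)\subset\Diamond A\cap\Diamond C$ and preservation of measure.

(b) The first claim holds because $I_d$ is continuous on $\mathcal L^n\times\mathcal L^n$. By (a) and the separability of $\mathcal L^1$, convergence of set maps is metrizable and composition is jointly continuous. This gives the second claim.

(c) For any $A$ and $C$,
$$|A|\,|B(0,d)|-I_d(A,C)=\int_{|h|\le d}|(A+h)\setminus C|\,dh.\tag{6}$$
A Riesz map does not increase this nonnegative quantity, and it vanishes for our $A$ and $C$. The integrand is continuous in $h$, so $|(\Diamond A+h)\setminus\Diamond C|=0$ for every $|h|\le d$. Hence if $x$ is a density point of $\Diamond A$, then $x+h$ is a density point of $\Diamond C$.

(d) Let $A\subset B(0,R)$ be a finite union of closed boxes with rational vertices. The sets $\Diamond_jA\subset B(\psi_j(0),R)$ are uniformly bounded. By (c), for $|h|\le d$,
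$$|(\Diamond_jA+h)\triangle\Diamond_jA|\le2\big(|A+B(0,d)|-|A|\big),$$
and the right side tends to $0$ with $d$. By the Kolmogorov–Riesz theorem, the indicators of the sets $\Diamond_jA$ are precompact in $L^1$. Their limit points are indicators.

A diagonal subsequence therefore converges on all these sets $A$. They are dense in $\mathcal L^n$, so by (a) the subsequence converges everywhere. The limit is a Riesz map by (b), and it sends $B(x,r)$ to $B(\psi(x),r)$. ∎

*Proof of Lemma 3.3.* Let $\varphi$ be the contraction and $x_1<\dots<x_N$ the points. The shifted midpoints
$$m_i=\frac{x_i+x_{i+1}}2+\frac{\varphi(x_{i+1})-\varphi(x_i)}2$$
lie in $[x_i,x_{i+1}]$. Let $f$ be continuous with $f(x_1)=\varphi(x_1)$, with slope $-1$ on the intervals $[m_i,x_{i+1}]$ and slope $1$ elsewhere. Then $f(x_i)=\varphi(x_i)$ for all $i$, and $f$ has $2L$ breakpoints with $L\le N-1$.

We show by induction that any continuous $f$ with slopes $\pm1$, end slopes $1$ and $2L$ breakpoints is a network with $L$ pleats. If $L=0$, then $f$ is a translation.

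Otherwise let $[a,b]$ be a shortest bounded linear piece, and put $\ell=b-a$. Both neighboring pieces have length at least $\ell$, so
$$f(y-\ell)=f(a+b-y)=f(y+\ell)\qquad\text{for }y\in[a,b].$$
We may therefore define $g(y)=f(y-\ell)$ for $y\le b$ and $g(y)=f(y+\ell)$ for $y\ge a$. Then $f=g\circ P_{a,b}$, and $g$ is of the same type with $2L-2$ breakpoints. ∎

*Proof of Theorem 3.4.* Translations are Riesz maps that lift themselves. So the last assertion follows from Theorem 3.1 and Lemma B.1(b), (c). In particular, 3 implies 2.

Assume 2. The intervals $B(x,r)$ and $B(y,r)$ lie in an interval of length $|x-y|+2r$, so their images do too. Hence $|\varphi(x)-\varphi(y)|\le|x-y|$, which is 1.

Assume 1. By Lemma 3.3, there is a pleat network $\varphi_j$ that agrees with $\varphi$ on $\frac1j\mathbb Z\cap[-j,j]$. All these maps are contractions, so $\varphi_j\to\varphi$ pointwise. By Theorem 3.1, $\varphi_j$ is lifted by a composition of pleatings and a translation. Lemma B.1(d) now gives 3. ∎

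*Proof of Corollary 3.5.* Choose $\Diamond\in\mathcal P$ lifting $\varphi$. For $A\in\mathcal L^n$, write $A^{x'}$ for the vertical section over $x'$. The map $x'\mapsto1_{A^{x'}}$ belongs to $L^1(\mathbb R^{n-1};L^1(\mathbb R))\cong L^1(\mathbb R^n)$. By Lemma B.1(a), so does $x'\mapsto1_{\Diamond(A^{x'})}$.

This defines a set map on $\mathcal L^n$, which sends $K$ to $K_\varphi$ when the sections of $K$ are intervals. It is a Riesz map because
$$I_d(A,C)=\iint_{|x'-y'|<d}I_{\sqrt{d^2-|x'-y'|^2}}\big(A^{x'},C^{y'}\big)\,dx'\,dy'.\qquad\blacksquare$$

*Proof of Corollary 3.6.* Isometries are Riesz maps that lift themselves. All chords of a ball in a coordinate direction have the same midpoint height. So Corollary 3.5 lifts any contraction that acts on a single coordinate.

Composing these lifts handles coordinatewise contractions. By the singular value decomposition, it also handles affine maps of spectral norm at most $1$. Now apply Lemma B.1(b) and (d). ∎

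## Appendix C. Proofs of results in Sections 4 and 5

By Lemma B.1(a), $\{T_\Diamond f>r\}=\Diamond\{f>r\}$ up to a null set, for every $r>0$. Hence $T_\Diamond$ is monotone and equimeasurable, and $T_\Diamond1_A=1_{\Diamond A}$. The same definition and facts apply to every nonnegative $f$ whose level sets $\{f>r\}$, $r>0$, have finite measure.

*Proof of Theorem 4.1.* Fix an integer $m\ge1$ and put $\delta=\tau/m$. By Theorem 3.4, some $\Diamond\in\mathcal P$ lifts $x\mapsto e^{-\delta}x$.

Let $A\subset[-R,R]$ be a union of $k$ disjoint compact intervals, and put $A_i=\beta_{i\delta}A$. Each $A_i$ lies in $[-R,R]$ and has at most $k$ components. Translate each component of $A_i$ so that its midpoint is multiplied by $e^{-\delta}$, and let $U_i$ be the union of the translates.

By monotonicity, both $\Diamond A_i$ and $A_{i+1}=\beta_\delta A_i$ contain $U_i$, and both have measure $|A|$. Each component moves by at most $R\delta$, so $|U_i|\ge|A|-kR\delta$. Thus
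$$|\Diamond A_i\triangle A_{i+1}|\le2kR\delta.$$
If no merger occurs during $(i\delta,(i+1)\delta]$, then $U_i=A_{i+1}$ and this error is zero. There are at most $k-1$ mergers. By Lemma B.1(a),
$$|\Diamond^mA\triangle\beta_\tau A|\le\sum_{i=0}^{m-1}|\Diamond A_i\triangle A_{i+1}|\le\frac{2k^2R\tau}{m}.$$
The map $\Diamond^m$ belongs to $\mathcal P$ and does not depend on $A$. Such sets $A$ are dense in $\mathcal L^1$. Letting $m\to\infty$ and using Lemma B.1(a), (b) gives $\beta_\tau\in\mathcal P$.

Now choose finite compositions $\Diamond_j\to\beta_\tau$. Their actions on vertical sections converge in $\mathcal L^n$ by dominated convergence. Since $|u-v|^p\le|u^p-v^p|$ for $u,v\ge0$,
$$\|T_{\Diamond_j}f-T_{\beta_\tau}f\|_p^p\le\int_0^\infty pr^{p-1}\,\big|\Diamond_j\{f>r\}\triangle\beta_\tau\{f>r\}\big|\,dr.$$
The integrand tends to $0$ and is at most $2pr^{p-1}|\{f>r\}|$, which is integrable. ∎

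*Proof of Proposition 5.1.* For $s=1$ we use [6, Corollary 6.5]. It states that a smoothing rearrangement $T$ sends each nonnegative $f\in W^{1,p}(\mathbb R^n)$ to a function in $W^{1,p}(\mathbb R^n)$ with $\|\nabla Tf\|_p\le\|\nabla f\|_p$. It applies to $T_\Diamond$ by Lemma B.1(c).

Now let $s<1$. The kernel $|h|^{-n-sp}$ is a positive mixture of indicators of centered balls. By (6), a Riesz map therefore does not increase
$$G(A,C)=\int_A\int_{\mathbb R^n\setminus C}|x-y|^{-n-sp}\,dy\,dx.$$
For $p=1$ we have $\mathcal E_{s,1}(f)=2\int_0^\infty G(\{f>r\},\{f>r\})\,dr$. For $p>1$, Tonelli's theorem gives
$$\mathcal E_{s,p}(f)=2p(p-1)\iint_{0<q<r}(r-q)^{p-2}\,G(\{f>r\},\{f>q\})\,dq\,dr.$$
In both cases, replacing $f$ by $T_\Diamond f$ does not increase the integrand. ∎

*Proof of Corollary 5.2.* By hypothesis, $m(x')\mapsto\tilde m(x')$ is a well-defined contraction on a subset of $\mathbb R$. Extend it to a contraction $\varphi$ of $\mathbb R$. Corollary 3.5 gives a Riesz map with $\Diamond\Omega=\tilde\Omega$.

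Suppose $\|f\|_p=1$ and $f$ vanishes outside $\Omega$. Then $T_\Diamond|f|$ has $L^p$ norm $1$ and vanishes almost everywhere outside $\tilde\Omega$. By Proposition 5.1,
$$\mathcal E_{s,p}(T_\Diamond|f|)\le\mathcal E_{s,p}(|f|)\le\mathcal E_{s,p}(f).$$
Taking the infimum over $f$ completes the proof. ∎
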